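# Nested ℓ₁- and ℓ∞-norms versus ℓ_p-norms: the best proximity for a given formula length

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $1<p<\infty$ and $1/p+1/q=1$. Gotoh and Uryasev showed that the deltoidal norm and the dual CVaR norm approximate the $\ell_p$-norm on $\mathbb R^n$ within a factor of order $n^{1/(pq)}$. Both norms are formulas with $2n$ coefficients, built from absolute values of linear forms by sums and maxima. We determine how far this can be improved by formulas of the same kind, of any depth, without auxiliary variables or shared subexpressions. With $rn$ coefficients the best factor is $n^{\delta_r}$, up to factors polynomial in $r$ and $\log n$, where $\delta_r$ is given by small explicit linear programs. We find $\delta_2=1/(pq)>\delta_3$ for every $p$, and $\delta_r\sim 1/(q\sqrt{pr})$. For $p=2$ the first five exponents are $1/2,\,1/4,\,1/6,\,1/6,\,1/7$. A constant factor is attainable with $O(n\log^2n)$ coefficients. This is optimal up to $O((\log\log n)^2)$, and up to a constant among formulas whose summands share no variable. If sums of the $k$ largest terms, for integer $k$, are admitted as a further operation, the best exponent becomes $1/(pqr)$.

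**Keywords** $\ell_p$-norm · CVaR norm · Deltoidal norm · Formula length · Lower bound

**Mathematics Subject Classification** 46B07 · 52A27 · 68Q17 · 90C05

## 1 Introduction

The $\ell_1$- and $\ell_\infty$-norms are easy to evaluate, and minimizing either of them over a polyhedron is a linear program (LP). Both properties persist under sums, maxima and linear substitutions. These operations therefore offer a direct way to build polyhedral substitutes for the $\ell_p$-norm.

Throughout, $n\ge2$, $1<p<\infty$, $1/p+1/q=1$, and $\log$ has base 2. Gotoh and Uryasev [8] measure the proximity of a norm $N$ to the $\ell_p$-norm by the ratio $U/L$ of the tight bounds in
$$L\le N(x)/\|x\|_p\le U,\qquad x\in\mathbb R^n\setminus\{0\}.$$
They optimize this ratio within four families: the CVaR norm [5,12], the deltoidal norm, and their duals. Each family attains the order $n^{1/(pq)}$. The dual CVaR norm and the deltoidal norm have the closed forms
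$$\max\{\|x\|_1/\kappa,\ \|x\|_\infty\}\qquad\text{and}\qquad(1-\lambda)\|x\|_1+\lambda\|x\|_\infty. \tag{1}$$
As noted in [8, footnote 8], they can be entered in modeling software using only built-in norms, `+` and `max`. That paper proposes its families as a benchmark for later constructions. This suggests three questions.

**Q.1.** Can a formula of the same length as (1) attain a better exponent?

**Q.2.** What is the best proximity for longer formulas, and how long must a formula be to attain a constant?

**Q.3.** Does it help to have the CVaR norm as a further built-in operation?

Our main result gives the optimal exponent for every $p$ and every length $rn$. The lower bound allows any depth and coefficients of either sign, and it assumes no symmetry. The upper bound is attained by a sum of scaled $\ell_\infty$-norms of subvectors, which is also the form of the deltoidal norm.

Several earlier results are related. For $p=2$, Euclidean subspaces of $\ell_1^{O(n)}$ [7] give constant proximity at length $O(n^2)$. For general $p$, the $\ell_p$-norm is an average of weighted $\ell_\infty$-norms [6], and sparsifying this average by [10] gives length $n^2(\log n)^{O(1)}$. Our construction of length $O(n\log^2n)$ is a dyadic variant of that representation. Maxima of sums of CVaR norms are used in [2] to approximate arbitrary symmetric norms. Lower bounds for approximation by sums and maxima are known for combinatorial optimization problems [11] and, in terms of depth, for simplices [3]. We know of no earlier determination of the trade-off between length and proximity for $\ell_p$-norms.

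The random selection of variables in our lower bounds descends from Hansel's argument [9]. Summing such bounds over scales follows Radhakrishnan and Ta-Shma [13], and the random partitions in our upper bound are of the kind used there for dispersers.

Our lower bounds concern formulas and do not apply to arbitrary LP representations. With auxiliary variables, the $\ell_2$-norm can be approximated within $1+\varepsilon$ at size $O(n\log(1/\varepsilon))$ [4].

Section 2 answers Q.1 and Q.2, and Sect. 3 answers Q.3. Section 4 summarizes the answers. All proofs are in the Appendix.

## 2 Approximation by Nested Norms

### 2.1 Nested Norms and Their Length

**Definition 1** A *formula* is a finite rooted tree. Each leaf $v$ computes $|c_v^\top x|$ for some $c_v\in\mathbb R^n\setminus\{0\}$. Each other node, called a *gate*, computes the sum or the maximum of its children. The *length* is the total number of nonzero coefficients in the vectors $c_v$. A norm computed by a formula is a *nested norm*.

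Positive scalar factors can be moved to the leaves at no cost. A nested norm is thus an iterated $\ell_1/\ell_\infty$-norm of a vector $Cx$, and its length counts the nonzeros of $C$. For an integer $r\ge1$, let
$$D_{n,p}(r):=\inf\{U/L:\ N\text{ is a nested norm on }\mathbb R^n\text{ of length at most }rn\}.$$
The norms (1) have length $2n$. Taking $\kappa=n^{1/q}$ and using $\|x\|_p\le\|x\|_1^{1/p}\|x\|_\infty^{1/q}$ recovers the bound $D_{n,p}(2)\le n^{1/(pq)}$ implied by [8].

### 2.2 The Best Approximation of ℓ_p-Norm at a Given Length

Write $[u]^+=\max\{u,0\}$. For an integer $m\ge0$, let $Y_m$ be the optimal value of the LP-representable problem
$$
\begin{array}{ll}
\text{minimize}& y\\
\text{subject to}& t_j+\dfrac1p\displaystyle\sum_{i=0}^{j-1}[1-t_j+t_i]^+\le y,\quad j=0,\dots,m,\\
&0\le t_0\le t_1\le\dots\le t_m.
\end{array}\tag{2}
$$
Define
$$X_r:=\max\Big\{Y_r,\ \frac1q+Y_{r-1}\Big\},\qquad \delta_r:=\frac1{pq\,X_r}.$$

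**Proposition 1** *For all $p\in(1,\infty)$ and all integers $n\ge2$ and $r\ge1$,*
$$\frac{n^{\delta_r}}{264\,r^2\log n}\ \le\ D_{n,p}(r)\ \le\ 32\,r^2(\log n)^2\,n^{\delta_r}.$$

The upper bound is proved by a random construction. The next lemma evaluates the exponent.

**Lemma 1**

(a) *For every $p$, we have $\delta_1=\min\{1/p,1/q\}$, $\delta_2=1/(pq)$, and $\delta_3<\delta_2$.*

(b) *For every $p$ and $r$, we have $|X_r-\sqrt{r/p}\,|\le2$. Hence $\delta_r\sim1/(q\sqrt{pr})$ as $r\to\infty$.*

(c) *For $p=2$ the first values are as follows.*

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\delta_r$ | 1/2 | 1/4 | 1/6 | 1/6 | 1/7 |

So the norms (1) have the optimal exponent for their length. When $p\ge2$, no logarithmic factor can be gained either.

**Proposition 2** *For each $p\ge2$ there is $c_p>0$ such that $D_{n,p}(2)\ge c_p\,n^{1/(pq)}$ for all $n$.*

*Example 1* Let $p=2$ and $r=3$. Regard the coordinates as the edges of a random bipartite multigraph with about $n^{2/3}$ vertices on each side. The construction behind Proposition 1 then takes the form
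$$\|x\|_\infty+n^{-1/3}\sum_{\text{vertices }v}\ \max_{\text{edges }i\text{ at }v}|x_i|.$$
It lowers the proximity from order $n^{1/4}$ to $O(n^{1/6}\log^2n)$. By [8, Proposition 7], the same factor bounds the loss when this norm replaces the $\ell_2$-norm in a norm minimization problem. Lemma 1(c) shows that $n$ further coefficients do not improve the exponent. □

### 2.3 The Length Required for a Given Proximity

Proposition 1 is uniform in $r$, so it can be inverted.

**Corollary 1** *Fix $p$, and let $\Lambda(n,D)$ be the least length of a nested norm with $U/L\le D$. Let $n\to\infty$.*

(a) *If $\log D/\log\log n\to\infty$ and $\log D/\log n\to0$, then*
$$\Lambda(n,D)=\frac{1+o(1)}{p\,q^2}\ n\Big(\frac{\log n}{\log D}\Big)^2 .$$

(b) *If $D$ is fixed, then $\Lambda(n,D)=\Omega\big(n(\log n/\log\log n)^2\big)$.*

Constant proximity calls for a different construction. Say that a formula has *disjoint summands* if, at each sum gate, no variable occurs below two different children. The dual CVaR norm in (1) is an example.

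**Proposition 3** *For every $p$ there is a nested norm with disjoint summands, of length $(1+o(1))\,n\log^2n$, for which $U/L\le128$. Only the values of its coefficients depend on $p$.*

**Proposition 4** *A formula with disjoint summands that computes a norm with $U/L\le D$ has length at least*
$$\frac{pn}{2}\left(\Big[\frac{\log n}{pq\log(6D)}-1\Big]^+\right)^2 .$$

For fixed $p$ and fixed $D\ge128$, the least length with disjoint summands is therefore $\Theta(n\log^2n)$.

## 3 Approximation by Nested CVaR Norms

Now let each gate compute the sum of its $k$ largest inputs, where the integer $k\ge1$ may vary from gate to gate. This is the CVaR norm with an integer parameter, and it includes sums and maxima. Length is defined as before.

**Proposition 5** *Fix $p$ and an integer $r\ge1$. Among norms computed by such formulas of length at most $rn$, the infimum of $U/L$ is $\Theta(n^{1/(pqr)})$. This order is attained by a weighted sum of $r$ CVaR norms.*

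The comparison in [8] favors the deltoidal norm over a single CVaR norm. For longer formulas, however, the CVaR operation is much stronger than sums and maxima: for fixed $p$, a small exponent $\delta$ costs $\Theta(1/\delta)$ coefficients per variable with it and $\Theta(1/\delta^2)$ without it.

## 4 Concluding Remarks

The questions of Sect. 1 have the following answers.

**Q.1** *Can a formula of length $2n$ improve the exponent of the deltoidal norm?*

**A.** No. For $p\ge2$ it can gain at most a constant factor. Length $3n$ improves the exponent for every $p$.

**Q.2** *What do longer formulas attain?*

**A.** The best exponent at length $rn$ is $\delta_r\sim1/(q\sqrt{pr})$. The least length for a fixed proximity $D\ge128$ is $n(\log n)^{2+o(1)}$. We have not determined whether it is $\Theta(n\log^2n)$ when summands may share variables.

**Q.3** *Does a built-in CVaR norm help?*

**A.** Yes. With integer parameters it lowers the best exponent to $1/(pqr)$.

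## Appendix: Proofs

### Two Properties of Problem (2)

Let $\varphi(u)=1-u$ for $0\le u\le1$, and $\varphi(u)=0$ otherwise.

**Lemma 2**

(a) *If $0\le y<Y_m$, there are at most $m$ numbers $a_j\in[0,y]$, not necessarily distinct, such that $\sum_j\varphi(t-a_j)>p(y-t)$ for all $t\in[0,y]$.*

(b) *For any $a_1,\dots,a_r\in[-1/p,\infty]$ there is $t\in[0,X_r]$ such that $t\ge-(p-1)a_j$ for all $j$, and*
$$\sum_{j:\,a_j<t}[1-t+a_j]^+\le p(X_r-t).$$

*Proof* (a) Put $t_0=0$. As long as one exists, let $t_j$ be the least $t\in[t_{j-1},y]$ satisfying
$$\sum_{i<j}[1-t+t_i]^+\le p(y-t). \tag{3}$$
The process cannot produce $t_m$, since that would give a feasible point of (2) with value $y<Y_m$. Take the points produced as the $a_j$. Given $t\in[0,y]$, let $j$ be the number of them that are at most $t$. Either $t<t_j$ or $t_j$ does not exist. In both cases (3) fails at $t$, which is the claim.

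(b) Let $t'$ and $t''$ be optimal in (2) for $m=r$ and $m=r-1$. The vectors
$$(t'_0,\dots,t'_r)\qquad\text{and}\qquad\Big(-\frac1p,\ \frac1q+t''_0,\ \dots,\ \frac1q+t''_{r-1}\Big)$$
satisfy the constraints of (2) with $m=r$ and $y=X_r$, except possibly $t_0\ge0$. For the second vector this holds because all terms with $i=0$ vanish.

Sort the numbers so that $a_1\le\dots\le a_r$. Put $a_{r+1}=\infty$ and $\theta=p[-a_1]^+\in[0,1]$. Let $(t_0,\dots,t_r)$ be the combination of the two vectors with weights $1-\theta$ and $\theta$. By convexity it satisfies the same constraints. Also $t_0\ge-\theta/p$, and $t_j\ge\theta/q$ for $j\ge1$.

Let $j\ge0$ be the least index with $a_{j+1}>t_j$, and set $t=t_j$. Only $a_1,\dots,a_j$ can be less than $t$, and $a_i\le t_{i-1}$ for $i\le j$. The $j$-th constraint therefore gives the displayed inequality, and also $t\le X_r$. If $\theta=0$, then $t\ge0\ge-(p-1)a_1$. If $\theta>0$, then $a_1=-\theta/p\le t_0$, so $j\ge1$ and $t\ge\theta/q=-(p-1)a_1>0$. □

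### Proof of Lemma 1

Deleting or repeating the last point in (2) shows that $Y_m\le Y_{m+1}\le Y_m+1/p$.

(a) Clearly $Y_0=0$. The last constraint gives $y\ge t_m+m[1-t_m]^+/p\ge\min\{1,m/p\}$. The points $(0,0)$, $(0,0,0)$ and $(0,0,1)$ then show that $Y_1=1/p$ and $Y_2=\min\{1,2/p\}$. Hence $X_1=\max\{1/p,1/q\}$, $X_2=1$, and $X_3\ge1/q+Y_2>1$.

(b) Integrating the inequality in Lemma 2(a) over $[0,y]$ gives $m/2\ge py^2/2$. Thus $Y_m\le\sqrt{m/p}$, and $X_r\le\sqrt{r/p}+1$.

Conversely, let $t_0,\dots,t_r$ be optimal for $Y=Y_r$, and put $F(t)=\sum_i\varphi(t-t_i)$. This function is supported in $[0,Y+1]$. If $F(t)>0$ and $j$ is the last index with $t_j\le t$, then $t<t_j+1$ and
$$F(t)\le1+p(Y-t_j)\le1+p(Y+1-t).$$
Integration gives $r+1\le2(Y+1)+p(Y+1)^2\le p(Y+2)^2$. Hence $X_r\ge\sqrt{r/p}-2$.

(c) For $p=2$, the bound $Y_r\le Y_{r-1}+1/2$ gives $X_r=1/2+Y_{r-1}$. We know that $Y_0=0$, $Y_1=1/2$ and $Y_2=1$. The point $(0,0,0,1)$ gives $Y_3=1$, and $(0,0,0,\frac12,1)$ gives $Y_4\le5/4$. The constraints $j=3$ and $j=4$ imply
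$$y\ge t_3+\tfrac32(1-t_3),\qquad y\ge t_4+\tfrac12\{(1-t_4)+(1-t_4+t_3)\}.$$
Their sum is $2y\ge5/2$, so $Y_4=5/4$. □

### Vectors on Which a Formula Is Small

A *selection* is a set $Q$ of leaves obtained by starting at the root and following all children of each sum gate and one child of each maximum gate. Every leaf lies in some selection, and
$$N(x)=\max_Q\sum_{v\in Q}|c_v^\top x|.$$
A nonzero coefficient $c_{vi}$ is called an *entry* of variable $i$, and $|c_{vi}|$ is its *weight*. Let $\mathbf 1_S$ be the indicator vector of a set $S$ of variables. Then $N(\mathbf 1_S)$ is at most the largest total weight that the entries of $S$ have in one selection.

In all lower bounds we normalize so that $U=1$. For every selection and all signs $\epsilon_v$, duality gives $\|\sum_{v\in Q}\epsilon_vc_v\|_q\le1$. For independent random signs, Jensen's inequality gives $\mathbb E|\sum_v\epsilon_vc_{vi}|^q\ge\max_v|c_{vi}|^q$. Consequently
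$$\sum_{i=1}^n\max_{v\in Q}|c_{vi}|^q\le1\qquad\text{for every selection }Q. \tag{4}$$
In particular, all weights are at most 1.

For $s\ge1$ and $T>0$, define
$$\pi_{s,T}(w)=\begin{cases}1,&w\le T/s,\\ \min\{1,Tw^{q-1}\},&T/s<w\le T,\\ 0,&w>T.\end{cases}$$
This is nondecreasing in $T$ and nonincreasing in $s$.

**Lemma 3** *Let $U=1$. Let $V$ be a set of variables with at most $r$ entries each, and list their weights as $w_{i1},\dots,w_{ir}$, padded with zeros. For every integer $s\ge1$ and every $T>0$ there is $S\subseteq V$ such that*
$$|S|\ge\min\Big\{s,\ \sum_{i\in V}\prod_{j=1}^r\pi_{s,T}(w_{ij})\Big\}\qquad\text{and}\qquad N(\mathbf 1_S)\le33\,rT.$$

*Proof* Let *layer* $j$ consist of the $j$-th entries of the variables in $V$. We first treat a single layer.

Give each node a mass. At a leaf it is the sum of $w^q$ over the entries of the layer at that leaf. At a gate it is the sum or the maximum of the children's masses, according to the type of the gate. By (4), the root has mass at most 1.

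Assign to each node a half-open subinterval of $[0,1)$ whose length is its mass. A sum gate divides its interval among its children, and a maximum gate gives each child an initial segment. A leaf divides its interval among its entries. An entry of weight $w$ thus receives an interval of length $w^q$, and entries in a common selection receive disjoint intervals.

Inside the interval of each entry, choose a dyadic interval of length $2^{-h}\ge w^q/4$, and identify it with a binary word of length $h$. The words in any one selection form a prefix-free set.

Put
$$g_h=\max\big\{0,\ \min\{h,\ \lceil\log(4T)+h/q\rceil\}\big\}.$$
Then $g_0=0$ and $g_h-g_{h-1}\in\{0,1\}$. At each position $h$ with $g_h=g_{h-1}$, prescribe an independent fair bit. Call an entry *marked* if $T/s<w\le T$ and its word agrees with the prescribed bits. An entry in this range of weights is marked with probability
$$2^{g_h-h}\ge\min\{1,\,4T\,2^{-h/p}\}\ge\min\{1,\,Tw^{q-1}\}.$$

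Delete the prescribed positions from the marked words in a selection. The resulting words have lengths $g_h$ and are still prefix-free, so $\sum2^{-g_h}\le1$ by Kraft's inequality. Each marked entry also satisfies
$$2^{g_h}\le\max\{1,\,8T\,2^{h/q}\}\le32T/w.$$
Hence, for every outcome of the bits, the marked entries in any selection have total weight at most $32T$.

Do this independently in the $r$ layers. Say that a variable of $V$ *survives* if each of its entries is marked or has weight at most $T/s$. Variable $i$ survives with probability at least $\prod_j\pi_{s,T}(w_{ij})$. Fix an outcome with at least the expected number of survivors. Let $S$ consist of $s$ of them, or of all of them if there are fewer. In any selection, each layer contributes at most $32T+|S|\,T/s\le33T$. □

### Proof of Proposition 1

Given $X>0$, put
$$B=n^{1/X},\qquad s(t)=B^t,\qquad T(t)=B^{t/p-1/(pq)},\qquad w(a)=B^{-(a+1/p)/q}.$$
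Thus $T(t)=s(t)^{1/p}\,n^{-1/(pqX)}$. Direct calculation gives
$$
\begin{aligned}
w(a)\le T(t)/s(t)&\iff a\ge t,\\
w(a)\le T(t)&\iff t\ge-(p-1)a,\\
T(t)\,w(a)^{q-1}&=B^{-(1-t+a)/p}.
\end{aligned}\tag{5}
$$

**[Lower bound]** Take $X=X_r$ and a formula of length at most $rn$ with $U=1$. At least $n/(r+1)$ variables have at most $r$ entries. Write the weights of such a variable $i$ as $w_{ij}=w(a_j)$ with $a_j\in[-1/p,\infty]$, and let $t^{(i)}$ be given by Lemma 2(b). By (5),
$$\prod_j\pi_{s(t^{(i)}),\,T(t^{(i)})}(w_{ij})\ge B^{-(X-t^{(i)})}=s(t^{(i)})/n .$$

The numbers $s(t^{(i)})$ lie in $[1,n]$, which meets at most $2\log n$ ranges $[s,2s)$ with $s$ a power of two. One range therefore contains them for a set $V$ of at least $n/(4r\log n)$ variables. Use this $s$, and put $T=2s^{1/p}n^{-\delta_r}$. By monotonicity, $\prod_j\pi_{s,T}(w_{ij})\ge s/n$ for all $i\in V$. Lemma 3 now gives a set $S$ with $|S|\ge s/(4r\log n)$ and
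$$\frac UL\ge\frac{|S|^{1/p}}{N(\mathbf 1_S)}\ge\frac{n^{\delta_r}}{66r\,(4r\log n)^{1/p}}\ge\frac{n^{\delta_r}}{264\,r^2\log n}.$$

**[Upper bound]** Since $X_r\ge Y_1=1/p$, we may take $X$ with $1/(2p)\le X<X_r$. We choose numbers $a_j\in[0,X]$ such that
$$\sum_j\varphi(t-a_j)>p(X-t) \tag{6}$$
on a suitable range of $t$.

- If $X_r=Y_r$, Lemma 2(a) gives at most $r$ numbers for which (6) holds on $[0,X]$. Put $\eta=0$.
- Otherwise put $\eta=1$. If $X\le1/q$, take no numbers. If $X>1/q$, apply Lemma 2(a) with $y=X-1/q<Y_{r-1}$ and shift by $1/q$. This gives at most $r-1$ numbers for which (6) holds on $[1/q,X]$.

Let $k_j=\lceil B^{a_j+1/p}\rceil\le n^3$. Choose independent uniformly random maps $\psi_j:\{1,\dots,n\}\to\{1,\dots,k_j\}$. Omitting empty maxima, define
$$N(x)=\eta\|x\|_\infty+\sum_jk_j^{-1/q}\sum_{b=1}^{k_j}\ \max_{i:\,\psi_j(i)=b}|x_i| .$$
The length is at most $rn$, and $U\le r$ by Hölder's inequality.

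Put $M=8r\log n$. We claim that, with positive probability,
$$N(\mathbf 1_S)\ge T(t)/(2M)\qquad\text{for all }S\ne\emptyset,\text{ where }|S|=s(t). \tag{7}$$
If $\eta=1$ and $t\le1/q$, this holds because $T(t)\le1$. For every other size $s=s(t)$, inequality (6) applies. Then $J=\{j:0\le t-a_j\le1\}$ is nonempty. For $j\in J$ put $m_j=B^{t/p+a_j/q}$. We have
$$m_j\le s,\qquad k_j^{-1/q}m_j\ge T(t)/2,\qquad m_j/k_j\le B^{-\varphi(t-a_j)/p}.$$
By (6), $\prod_{j\in J}(m_j/k_j)\le s/n$.

A set $S$ of size $s$ can violate (7) only if $|\psi_j(S)|\le m_j/M$ for all $j\in J$. For a fixed $S$ and one $j$, this has probability at most $n^{3s/M}\big(m_j/(Mk_j)\big)^s$. So some set of size $s$ violates (7) with probability at most
$$\Big(\frac{en}{s}\Big)^s\,n^{3rs/M}\Big(\frac{s}{Mn}\Big)^s\le\Big(\frac{e\,2^{3/8}}{8}\Big)^s<0.45^s.$$
These bounds sum to less than 1, which proves the claim.

Let $|x_{(1)}|\ge\dots\ge|x_{(n)}|$ be the sorted absolute values of $x$. Since $N$ is monotone in the $|x_i|$, (7) gives
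$$|x_{(s)}|\le2M\,n^{1/(pqX)}\,s^{-1/p}\,N(x).$$
Summing $p$-th powers and using $\sum_{s\le n}1/s\le2\log n$, we get $1/L\le4M(\log n)\,n^{1/(pqX)}$. Thus $D_{n,p}(r)\le32r^2(\log n)^2n^{1/(pqX)}$. Finally let $X\uparrow X_r$. □

### Proof of Proposition 2

Put $\Delta=n^{1/(pq)}$ and normalize $U=1$. We may assume that $1/L\le\Delta$. Since $U/L\ge1$, we may also assume that $n$ is so large that $n^{1/p}\ge18\log n$.

At least $n/3$ variables have at most two entries. Denote their weights by $w_i\ge w_i'\ge0$. Evaluating $N$ at the $i$-th unit vector gives $w_i\ge1/(2\Delta)$. Note that $q\le2\le p$. One of the following cases occurs.

**[Case 1: at least $n/6$ of these variables satisfy $w_i(w_i')^{q-1}\ge n^{-1/p}$]** Apply Lemma 3 to them with $T=1$ and $s=\lceil n^{1/q}\rceil$. For each one,
$$\pi_{s,T}(w_i)\,\pi_{s,T}(w_i')\ge(w_iw_i')^{q-1}\ge w_i(w_i')^{q-1}\ge n^{-1/p}.$$
We obtain $|S|\ge n^{1/q}/6$ and $N(\mathbf 1_S)\le66$. Hence $U/L\ge\Delta/396$.

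**[Case 2: at least $n/6$ of them satisfy $w_i(w_i')^{q-1}<n^{-1/p}$]** Their weights $w_i$ lie in at most $3\log n$ dyadic ranges $(u/2,u]$ with $1/(2\Delta)\le u\le1$. One range contains $w_i$ for a set $V$ of at least $n/(18\log n)$ variables. Put
$$s_0=(\Delta u)^p\ge2^{-p},\qquad s=\lceil s_0\rceil\le2^ps_0,\qquad T=4^pu.$$
For $i\in V$ we have $w_i'<(2n^{-1/p}/u)^{p-1}=2^{p-1}u/s_0\le T/s$, so $\pi_{s,T}(w_i')=1$. Also $\pi_{s,T}(w_i)\ge u^q\ge u^p$. The sum in Lemma 3 is therefore at least $nu^p/(18\log n)\ge s_0$. Hence $U/L\ge s_0^{1/p}/(66T)=\Delta/(66\cdot4^p)$. □

### Proof of Corollary 1

(a) Let $R=(\log n)^2/(pq^2\log^2D)$, which tends to infinity. Fix $\gamma>0$ and put $r=\lfloor\gamma R\rfloor$. Lemma 1(b) gives $n^{\delta_r}=D^{\gamma^{-1/2}+o(1)}$, and the other factors in Proposition 1 are $D^{o(1)}$. For large $n$, it follows that $D_{n,p}(r)>D$ if $\gamma<1$, and $D_{n,p}(r)<D$ if $\gamma>1$.

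(b) Take a formula with $U/L\le D$, and let $r$ be its length divided by $n$, rounded up. We may assume $r\le\log^2n$. Proposition 1 gives $n^{\delta_r}\le264D\log^5n$, so $X_r=\Omega(\log n/\log\log n)$. Lemma 1(b) then gives $r\ge p(X_r-2)^2$ for large $n$. □

### Proof of Proposition 3

Let $H=\lceil\log n\rceil+5$ and $d=\lceil\log(3nH)\rceil$. For $i\le n$ and $\tau\le d$, choose independent uniformly random words $\omega_i^\tau\in\{0,1\}^H$. For each binary word $v$ of length $|v|\in\{1,\dots,H\}$, define
$$f_v^\tau(x)=\max\Big\{2^{-|v|/q}\max_{i:\ v\text{ is a prefix of }\omega_i^\tau}|x_i|,\ \ f_{v0}^\tau(x)+f_{v1}^\tau(x)\Big\}.$$
Terms that contain no variable, or whose word is longer than $H$, are omitted. Put $N=\max_\tau(f_0^\tau+f_1^\tau)$. This formula has disjoint summands, and its length is $ndH=(1+o(1))\,n\log^2n$.

Unfolding the recursion, $f_0^\tau+f_1^\tau$ is the maximum of $\sum_v2^{-|v|/q}|x_{i(v)}|$ over prefix-free sets of words $v$ and indices $i(v)$ such that $v$ is a prefix of $\omega^\tau_{i(v)}$. These indices are distinct, and $\sum_v2^{-|v|}\le1$. Hölder's inequality gives $U\le1$.

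Call a sequence $(i_1,h_1),\dots,(i_m,h_m)$ *admissible* if the $i_k$ are distinct, $1\le h_1\le\dots\le h_m\le H$, and $\sum_k2^{-h_k}\le1/16$. Call a pair $(k,\tau)$ *blocked* if, for some $l<k$, the words $\omega^\tau_{i_k}$ and $\omega^\tau_{i_l}$ agree in their first $h_l$ bits.

Expose the words in order of $k$. Each pair is blocked with conditional probability at most $1/16$. So at least half of the $md$ pairs are blocked with probability at most $2^{md}16^{-md/2}=2^{-md}$. There are at most $(nH)^m$ admissible sequences of length $m$, and $\sum_{m\ge1}(nH2^{-d})^m\le1/2$. We can therefore fix the words so that, in every admissible sequence, at least half of the pairs are unblocked. This choice does not involve $p$.

Let $\|x\|_p=1$. List the values $\mu_k=|x_{i_k}|^p$ that are at least $1/(2n)$ in nonincreasing order. They sum to at least $1/2$. Choose integers $h_k$ with $\mu_k/32<2^{-h_k}\le\mu_k/16$. The resulting sequence is admissible, and so are its initial segments.

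Let $\nu_k$ count the $\tau$ for which $(k,\tau)$ is unblocked. Then $\sum_{k\le l}\nu_k\ge ld/2$ for every $l$, and summation by parts gives
$$\sum_k\nu_k\mu_k\ge\frac d2\sum_k\mu_k\ge\frac d4 .$$
For some $\tau$, the unblocked indices $k$ thus have $\sum\mu_k\ge1/4$. The prefixes of length $h_k$ of their words form a prefix-free set. Summing over these $k$,
$$N(x)\ge\sum_k2^{-h_k/q}\mu_k^{1/p}\ge\frac1{32}\sum_k\mu_k\ge\frac1{128}.\qquad\square$$

### Proof of Proposition 4

Normalize $U=1$. A selection contains at most one entry of each variable, so (4) says that its entries $e$ satisfy $\sum_ew_e^q\le1$. Replace each leaf $|c^\top x|$ by $\sum_i|c_i||x_i|$, and make all gates binary. The sets of entries in the selections do not change, and each leaf is now one entry. Define masses as in Lemma 3, using all entries.

Let $K=6D$. We assign random numbers $\theta\in[0,1]$ to the nodes, starting with $K^{-q}$ at the root. A maximum gate passes its number to both children. At a sum gate with number $\theta$ and children of masses $m_1,m_2$, choose a random endpoint of the segment
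$$\{(\theta_1,\theta_2)\in[0,1]^2:\ m_1\theta_1+m_2\theta_2=(m_1+m_2)\theta\}$$
with mean $(\theta,\theta)$, using fresh randomness. This is a randomized pipage step (cf. [1]). Induction on the tree gives two facts.

1. In each selection, $\sum_e\theta_ew_e^q\le K^{-q}$, and at most one $\theta_e$ lies in $(0,1)$.
2. If $E$ is a set of entries of one variable, then $\mathbb E\prod_{e\in E}\theta_e\ge K^{-q|E|}$.

For the second fact, the inductive claim is that the conditional expectation is at least $\theta^{|E|}$ when $E$ lies below a node with number $\theta$. At a maximum gate, use conditional independence of the two subtrees. At a sum gate, all of $E$ lies below one child, and Jensen's inequality applies.

For an integer $j\ge1$, put $s=K^{pqj}$ and $T=s^{1/p}/K\ge1$. Consider the range of weights
$$W_j=(T/s,\ T^{1-p})=(K^{-pj-1},\ K^{-p(j-1)-1}).$$
These ranges are pairwise disjoint. Let $r_{ij}$ count the entries of variable $i$ with weight in $W_j$. Say that $i$ *survives* if all these entries have $\theta_e>0$. By the second fact, this has probability at least $K^{-qr_{ij}}$.

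Suppose that $S$ is a set of $\lceil s\rceil$ survivors, and consider its entries in one selection.

- Those with $w\le T/s$ contribute at most $2T$.
- Those with $w\ge T^{1-p}$ satisfy $w\le Tw^q$, so they contribute at most $T$.
- Those in $W_j$ with $\theta_e=1$ contribute at most $K^{-q}(T/s)^{1-q}=T$.
- At most one entry remains, and its weight is at most $T^{1-p}\le T$.

Thus $N(\mathbf 1_S)\le5T<s^{1/p}/D$, a contradiction. So fewer than $s$ variables survive in every outcome, and $\sum_iK^{-qr_{ij}}\le K^{pqj}$. With $Z=\log n/(pq\log K)$, Jensen's inequality gives $\sum_ir_{ij}\ge pn(Z-j)$. The length is therefore at least
$$pn\sum_{j\ge1}[Z-j]^+\ge\frac{pn}2\big([Z-1]^+\big)^2.\qquad\square$$

### Proof of Proposition 5

Use the notation of (5) with $X=r$, so that $B=n^{1/r}$.

**[Lower bound]** A selection now follows any $k$ children of a gate with parameter $k$. The norm is still the maximum over selections, so (4) holds when $U=1$.

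Consider a variable with at most $r$ entries, of weights $w(a_j)$. For some $t\in\{0,\dots,r\}$, no $a_j$ lies in $(t-1,t)$. At least $n/(r+1)^2$ such variables share the same $t$. Choose a set $S$ of $\lceil s(t)/(r+1)^2\rceil\le s(t)$ of them.

By (5), each entry of $S$ satisfies $w\le T(t)/s(t)$ or $w\le T(t)w^q$. By (4), each of the $r$ layers contributes at most $2T(t)$ to a selection. Hence
$$\frac UL\ge\frac{|S|^{1/p}}{2r\,T(t)}\ge\frac{n^{1/(pqr)}}{2r(r+1)^{2/p}}.$$

**[Upper bound]** For $j=0,\dots,r-1$, let $k_j=\lceil B^{j+1/p}\rceil\le n$, and put
$$N(x)=\sum_{j=0}^{r-1}k_j^{-1/q}\big(|x_{(1)}|+\dots+|x_{(k_j)}|\big).$$
Then $U\le r$ by Hölder's inequality. If $N(x)=1$, then $|x_{(s)}|\le k_j^{1/q}/\min\{s,k_j\}$ for all $s$ and $j$. Since $\sum_{s\ge y}s^{-p}\le q\,y^{1-p}$ for $y\ge1$,
$$\sum_{B^j\le s\le B^{j+1}}|x_{(s)}|^p\le q\Big(\frac{k_j}{B^j}\Big)^{p-1}+\frac{B^{j+1}}{k_j}\le(q2^{p-1}+1)\,B^{1/q}.$$
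Summing over $j$ gives $\|x\|_p=O(B^{1/(pq)})=O(n^{1/(pqr)})$. □
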